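# A NEAR-MINIMAXITY RESULT FOR KALMAN FILTERING WITH NORM-BOUNDED UNCERTAINTIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Kalman filters for models with norm-bounded, time-varying uncertainties come with upper bounds on their error variance, but these bounds do not say how much better another estimator could do. This paper gives a lower bound against all causal estimators, including nonlinear and adaptive ones, when the noise is Gaussian and the uncertainties do not depend on the noise. It shows that a Kalman filter with one extra process-noise term, chosen by a semidefinite program under an eigenvalue majorization constraint, is minimax up to a factor determined by the signal that enters the uncertainty. When this signal has rank at least three, the factor depends only on its correlation time, its loop gain and a ratio of its leading eigenvalues. There is no further dependence on the dimensions, the sensors or the horizon $N$. In ranks two and one there are additional factors $\log N$ and $N$. Both are unavoidable for linear filters, as is the linear dependence on the correlation time. For one-step problems the factor is a universal constant, whereas tuning a scalar weight can lose the square root of the dimension.

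**Key words.** Regularization, Kalman filter, minimax estimation, majorization, game problem, uncertainty.

## 1. INTRODUCTION.

Suppose that $b=Ax+v$, where $x$ and $v$ are independent zero-mean Gaussian vectors with covariances $\Pi>0$ and $R>0$. The estimator of $x$ with the least mean-square error is the regularized least-squares solution

$$\hat x=[\Pi^{-1}+A^TR^{-1}A]^{-1}A^TR^{-1}b, \tag{1.1}$$

and the Kalman filter computes such solutions recursively. When $A$ is known only up to a perturbation $M\Delta E$ with $\|\Delta\|\le1$, one would like to know how to correct the weights in (1.1), and whether any correction of the weights can compete with a nonlinear estimator.

Two families of answers to the first question are in common use. The design of [1, 2] minimizes the worst-case least-squares cost and corrects the weights through a scalar multiplier. Sayed and Chen [1] showed that the search for this multiplier has no local, non-global minima. The guaranteed-cost filters [3, 4] use a scalar multiplier to bound the error covariance. Each design is optimal for its own criterion, but neither criterion is the worst-case mean-square error itself.

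Exact minimax filters are known for other descriptions of uncertainty, such as convex sets of noise covariances [5] and divergence balls [6, 7]. Linear estimators are also known to be nearly minimax for deterministic parameters in many convex sets when the model matrix is known [8, 9]. Robust linear estimators for uncertain model matrices are constructed in [10, 11]. We are not aware of a lower bound against all estimators that matches an upper bound for the state-space model of [1]–[4].

This paper provides such a bound. The uncertainty is replaced by white noise whose covariance is weakly majorized by that of the signal entering $\Delta$. The Kalman filter for the least favorable such noise is then compared with every causal estimator. Sec. 2 states the results, and Sec. 3 applies them to (1.1) and to steady-state filtering.

The main work is the lower bound in Sec. 4. An opponent that draws $\Delta$ at random, as in models with random parameters [12], produces noise that is not Gaussian. Its size reveals information about the state, and it is occasionally very small. We construct random contractions for which both effects can be controlled without reference to the dimensions. The threshold at rank three arises because a standard Gaussian vector $z$ has $\mathbb E\|z\|^{-2}<\infty$ only in dimension three or more, as in Stein's phenomenon [13]. Sec. 5 shows that the threshold belongs to the problem and not to the proof.

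## 2. ROBUST FILTERING WITH MAJORIZED WEIGHTS.

Consider the model of [1, Sec. 3.2],

$$\begin{aligned}
x_{i+1}&=(F_i+\delta F_i)x_i+(G_i+\delta G_i)u_i, && 0\le i<N,\\
y_i&=H_ix_i+v_i, && 0\le i\le N,\\
[\,\delta F_i\ \ \delta G_i\,]&=M_i\Delta_i[\,E_{f,i}\ \ E_{g,i}\,], && \|\Delta_i\|\le1 .
\end{aligned}\tag{2.1}$$

All quantities are real. The variables $x_0,u_i,v_i$ are independent zero-mean Gaussian vectors with covariances $\Pi_0,Q_i,R_i\ge0$. The $m\times q$ matrices $\Delta_i$ form an unknown deterministic sequence.

A *filter* $f$ is a sequence of measurable functions $f_i(y_0,\dots,y_i)$. Given matrices $L_i$, its worst-case error is

$$\mathcal E(f)\triangleq\sup_{\Delta}\ \sum_{i=0}^N\mathbb E\,\|L_ix_i-f_i(y_0,\dots,y_i)\|^2 .$$

Let $\mathcal E_{\rm all}$ and $\mathcal E_{\rm lin}$ denote the infima of $\mathcal E(f)$ over all filters and over linear filters.

The input and output of the uncertainty are

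$$z_i=E_{f,i}x_i+E_{g,i}u_i,\qquad d_i=\Delta_iz_i,$$

so that $x_{i+1}=F_ix_i+G_iu_i+M_id_i$. Write $(x_0,u,v)$ as a linear function of one standard Gaussian vector $w$. Then $x$, $y$ and $z$ are linear functions of $(w,d)$ that do not involve $\Delta$. In particular,

$$z_i=Z_iw+\sum_{k=1}^iB_{i,k}\,d_{i-k},\qquad B_{i,k}=E_{f,i}F_{i-1}\cdots F_{i-k+1}M_{i-k}. \tag{2.2}$$

The nominal covariance of $z_i$ is $\Sigma_i\triangleq Z_iZ_i^T$. We assume throughout that every $\Sigma_i$ is nonzero.

Let $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ be the singular values of a matrix $X$, continued by zeros, and let $s_r(X)=\sigma_1(X)+\dots+\sigma_r(X)$. We write

$$X\prec\Sigma\quad\text{if}\quad X\ge0\ \text{ and }\ s_r(X)\le s_r(\Sigma)\ \text{ for all } r.$$

The sizes of $X$ and $\Sigma$ may differ. The matrices $X\prec\Sigma$ of a given size form a compact convex set. Moreover, $X\prec\Sigma$ implies $\Delta X\Delta^T\prec\Sigma$ for every contraction $\Delta$.

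The results involve three parameters of the signal $z$.

1. *Correlation time.* Let $\tau$ be any number such that, for every admissible sequence $\Delta$, the stacked vector $z$ satisfies
$$\operatorname{Cov}(z)\le\tau\operatorname{diag}(Y_0,\dots,Y_{N-1})\quad\text{for some } Y_i\prec\Sigma_i. \tag{2.3}$$
Such numbers exist, and taking $\Delta=0$ shows that $\tau\ge1$.

2. *Loop gain.* Let
$$\mu=\sum_{k\ge1}\mu_k,\qquad \mu_k=\max_{i\ge k,\ r\ge1}\|B_{i,k}\|\left(\frac{s_r(\Sigma_{i-k})}{s_r(\Sigma_i)}\right)^{1/2}.$$
For a time-invariant model started in its nominal steady state, $\mu\le\sum_{k\ge0}\|E_fF^kM\|$.

3. *Eigenvalue ratio.* Choose $p\in\{1,2,3\}$ such that every $\Sigma_i$ has rank at least $p$, and let
$$\kappa=\max_i\ \sigma_1(\Sigma_i)/\sigma_p(\Sigma_i).$$
The choice $p=1$, $\kappa=1$ is always available.

None of these parameters involves $H_i$, $R_i$ or $L_i$.

Now introduce a *surrogate model*, in which the $d_i$ are independent zero-mean Gaussian vectors, independent of $w$, with covariances $\tau X_i$. Let $J(f,X)$ be the total mean-square error of a linear filter $f$ in this model, and put

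$$\Phi(X)=\min_{f\ \rm linear}J(f,X),\qquad \Phi=\max_{X_i\prec\Sigma_i}\Phi(X). \tag{2.4}$$

**THEOREM 2.1.** *There is a linear filter $\hat f$ with $\mathcal E(\hat f)\le2\Phi$. If all $R_i>0$, it is the Kalman filter of the nominal model with $G_iQ_iG_i^T$ replaced by*

$$G_iQ_iG_i^T+\tau M_i\hat X_iM_i^T, \tag{2.5}$$

*where $\hat X$ is any maximizer in (2.4).*

*Proof:* The stacked error of a linear filter has the form $\mathcal Aw+\mathcal Bd$, where $\mathcal A$ and $\mathcal B$ are affine in $f$. Thus

$$J(f,X)=\|\mathcal A\|_F^2+\tau\operatorname{tr}\big(\mathcal B\operatorname{diag}(X_i)\mathcal B^T\big).$$

In the true model, (2.3) gives $\operatorname{Cov}(d)\le\tau\operatorname{diag}(\Delta_iY_i\Delta_i^T)$, and $\Delta_iY_i\Delta_i^T\prec\Sigma_i$. Using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, we get

$$\mathcal E(f)\le2\max_{X_i\prec\Sigma_i}J(f,X). \tag{2.6}$$

The function $J$ is convex in $f$ and affine in $X$, and $X$ ranges over a compact convex set. By the minimax theorem, $\inf_f\max_XJ=\Phi$. The infimum is attained, say at $\hat f$, because a small multiple of the identity is feasible for each $X_i$, which makes $\max_XJ$ coercive in $(\mathcal A,\mathcal B)$.

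Since $J(\hat f,\hat X)\le\Phi=\Phi(\hat X)$, the filter $\hat f$ is optimal for $\hat X$. When all $R_i>0$, the optimal linear filter is unique and is the Kalman filter. ∎

This saddle-point argument is that of [5]; the new element is the constraint set. When $R_i>0$, monotonicity of the Riccati recursion shows that $\hat X$ is obtained by maximizing $\sum_i\operatorname{tr}(L_iP_{i|i}L_i^T)$ subject to $P_0=\Pi_0$, $P_{i|i}\ge0$, $X_i\prec\Sigma_i$ and

$$P_{i+1}=F_iP_{i|i}F_i^T+G_iQ_iG_i^T+\tau M_iX_iM_i^T,\qquad
\begin{bmatrix}P_i-P_{i|i}&P_iH_i^T\\H_iP_i&R_i+H_iP_iH_i^T\end{bmatrix}\ge0 .$$

For $X\ge0$ and $r\le m$, the bound $s_r(X)\le c$ holds if and only if $X\le tI+Y$ and $rt+\operatorname{tr}Y\le c$ for some scalar $t$ and some $Y\ge0$ [14]. The design is therefore a semidefinite program of polynomial size. Like the scalar search in [1], it has no spurious local optima.

The main result is the converse to Theorem 2.1. Define

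$$\psi_1(N)=N,\qquad\psi_2(N)=\log(eN),\qquad\psi_3(N)=1 .$$

**THEOREM 2.2.** *There is a universal constant $C$ such that, for every model (2.1) and $\tau,\mu,p,\kappa$ as above,*

$$\mathcal E_{\rm all}\ \le\ \mathcal E(\hat f)\ \le\ 2\Phi\ \le\ C\,\tau\kappa(1+\kappa\mu^2)\,\psi_p(N)\ \mathcal E_{\rm all}. \tag{2.7}$$

The factors $\psi_p(N)$ and $\tau$ cannot be improved for any linear filter, and the matrix $\hat X_i$ cannot be replaced by a scalar.

**THEOREM 2.3.** *There is a universal $c>0$ for which the following hold. All the examples have $\mu=0$ and $\kappa=1$.*

*(a) For $p=1,2$ and every $N$, there is a model with $\Sigma_i=I_p$ and $\tau=1$ in which $\mathcal E_{\rm lin}\ge c\,\psi_p(N)\,\mathcal E_{\rm all}$.*

*(b) For $\tau=4,8,16,\dots$, there is a model with $\Sigma_i=I_3$ that satisfies (2.3) and in which $\mathcal E_{\rm lin}\ge(\tau/10)\,\mathcal E_{\rm all}$.*

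*(c) For every $n$, there is a model with $N=1$, $m=n+1$, $\Sigma_0=I_3$ and $\tau=1$ in which the Kalman filter designed with $X_0=\lambda I$ has worst-case error at least $(\sqrt n/45)\,\mathcal E_{\rm all}$, for every $\lambda\ge0$.*

The following lemma supplies values of $\tau$.

**LEMMA 1.** *(i) If $\mu<1$ and the nominal covariance of $z$ is at most $\tau_0\operatorname{diag}(\Sigma_i)$, then $\tau=\tau_0/(1-\mu)^2$ satisfies (2.3).*

*(ii) Let $C_{ij}=\mathbb E z_iz_j^T$. Then (2.3) holds if $\sum_js_r(C_{ij})\le\tau s_r(\Sigma_i)$ for all $i$, $r$ and admissible $\Delta$.*

*Proof:* (i) For a stacked zero-mean random vector $\xi$, let $\nu(\xi)$ be the least $t\ge0$ such that $\operatorname{Cov}(\xi)\le t^2\operatorname{diag}(Y_i)$ for some $Y_i\prec\Sigma_i$. The inequality

$$\operatorname{Cov}(\xi+\xi')\le(t+t')\big(\operatorname{Cov}(\xi)/t+\operatorname{Cov}(\xi')/t'\big),\qquad t,t'>0,$$

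and convexity show that $\nu$ is subadditive. The vector with entries $B_{i,k}\Delta_{i-k}z_{i-k}$ has $\nu\le\mu_k\nu(z)$. Hence (2.2) gives $\nu(z)\le\sqrt{\tau_0}+\mu\nu(z)$.

(ii) A singular value decomposition of $C_{ij}$ gives

$$2a^TC_{ij}b\le a^T(C_{ij}C_{ij}^T)^{1/2}a+b^T(C_{ij}^TC_{ij})^{1/2}b.$$

So $\operatorname{Cov}(z)$ is at most the block-diagonal matrix with blocks $\sum_j(C_{ij}C_{ij}^T)^{1/2}$. Now use the subadditivity of $s_r$. ∎

For a stationary nominal signal, the covariance hypothesis in (i) holds whenever the spectral density of $z$ is at most $\tau_0\Sigma$.

## 3. TWO APPLICATIONS.

### 3.1. Regularized Least-Squares.

Return to (1.1), now with $b=(A+M\Delta E)x+v$ and $E\neq0$, and suppose that $Lx$ is to be estimated. This is (2.1) with $N=1$, $H_0=0$, and states $(x,0)$ and $(x,(A+M\Delta E)x)$. Here $\mu=0$, and we may take $\tau=p=\kappa=1$.

**COROLLARY 3.1.** *Let $\hat X$ maximize the concave function*

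$$\operatorname{tr}\Big(L\big[\Pi^{-1}+A^T(R+MXM^T)^{-1}A\big]^{-1}L^T\Big)\quad\text{over}\quad X\prec E\Pi E^T .$$

*Let $\hat x$ be given by (1.1) with $R$ replaced by $R+M\hat XM^T$. Then the worst-case mean-square error of $L\hat x$ is within a universal constant factor of the least value attainable by any estimator.*

No rank or conditioning assumption is needed in this case.

### 3.2. Steady-State Estimation.

Let the model be time-invariant, with $R>0$. Assume that the products of the matrices $F+M\Delta_iE_f$ decay exponentially, uniformly over admissible sequences. Let $\Pi_0$ be the nominal steady-state covariance $\Pi$, so that $\Sigma_i=\Sigma$. The matrices $C_{ij}$ then decay geometrically in $|i-j|$. By Lemma 1(ii), $\tau$ and an upper bound for $\mu$ can be chosen independently of $N$, and we use such values.

Let $\phi(X)$ be the steady-state filtered error in $Lx_i$ of the Kalman filter for the process-noise covariance $GQG^T+\tau MXM^T$. Let $\hat X$ maximize $\phi$ over $X\prec\Sigma$, and let $f^\infty$ be the corresponding constant-gain filter.

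**COROLLARY 3.2.** *If, in addition, $\Sigma$ has rank at least three and $\kappa=\sigma_1(\Sigma)/\sigma_3(\Sigma)$, then*

$$\limsup_{N\to\infty}\frac{\mathcal E(f^\infty)}N\ \le\ 2\phi(\hat X)\ \le\ C\tau\kappa(1+\kappa\mu^2)\liminf_{N\to\infty}\frac{\mathcal E_{\rm all}}N .$$

*Proof:* For a stabilizing gain $K$, the steady-state surrogate error has the form $j(K,X)=c(K)+\operatorname{tr}(\Omega(K)X)$ with $\Omega(K)\ge0$. It is minimized by the Kalman gain $K(X)$, which is continuous in $X$ because $F$ is stable and $R>0$.

For $X\prec\Sigma$ and $0<t<1$, put $X_t=(1-t)\hat X+tX$. Then

$$\phi(\hat X)\ge\phi(X_t)\ge(1-t)\phi(\hat X)+t\,j(K(X_t),X).$$

Letting $t\to0$ gives $j(K(\hat X),X)\le\phi(\hat X)$. Summing the effects of the individual noise terms, we get $J(f^\infty,X)\le N\phi(\hat X)+O(1)$, uniformly over sequences $X_i\prec\Sigma$. The first inequality now follows from (2.6).

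The constant sequence $\hat X$ gives $\Phi\ge N\phi(\hat X)-o(N)$, so (2.7) gives the second inequality. ∎

For example, let $E_f=I$, $E_g=0$ and $\|F\|+\|M\|\le\alpha<1$. Then $\mu\le1$. Since $GQG^T\le\Pi$, induction gives $s_r(C_{ii})\le s_r(\Pi)/(1-\alpha^2)$, and hence

$$s_r(C_{ij})\le\alpha^{|i-j|}s_r(\Pi)/(1-\alpha^2).$$

Lemma 1(ii) allows $\tau=(1-\alpha)^{-2}$. The factor in Corollary 3.2 is therefore at most $2C\kappa^2/(1-\alpha)^2$, whatever the dimensions and the sensors.

## 4. THE LOWER BOUND.

We now prove the last inequality in (2.7). Fix matrices $X_i\prec\Sigma_i$. We construct a random admissible sequence $\Delta$, independent of $w$, against which every filter has average error comparable to $\Phi(X)$ or larger. The symbols $C_1,C_2,\dots$ denote universal constants.

Multiplying $[E_{f,i}\ E_{g,i}]$ by a positive number and dividing $M_i$ by the same number changes neither the model nor $\tau,\mu,\kappa,\Phi$. We may therefore assume that $\sigma_p(\Sigma_i)=1$ for all $i$. Set

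$$\rho=(1+5\mu\sqrt\kappa)^{-1}\le1 .$$

### 4.1. The Opponent.

The matrices $\Delta_i$ are drawn independently. Fix $i$ and drop it from the notation. Put

$$S_r=\sum_{k\le r}\min\{\sigma_k(\Sigma),1\},\qquad\text{so that}\qquad s_r(\Sigma)\le\kappa S_r,\quad S_1=1,\quad S_p=p .$$

*Input groups.* Let $b_j=16^jp$, and let $r_j$ be the least $r$ with $S_r\ge b_j$, for those $j\ge0$ for which such an $r$ exists. Then $r_0=p$ and $b_j\le S_{r_j}<b_j+1$. Put $r_{-1}=0$. Let the rows of $U_j$ be orthonormal eigenvectors of $\Sigma$ with indices $r_{j-1}<k\le r_j$. For $j\ge1$, the corresponding eigenvalues are at most $1$, and their sum is at least

$$b_j-b_{j-1}-1\ge\tfrac78b_j. \tag{4.1}$$

*Output groups.* For $l\ge0$, put $\gamma_l=\sigma_{2^l}(X)/\kappa$, and keep only those $l$ with $\gamma_l>0$. Let the rows of $V_l$ be orthonormal eigenvectors of $X$ with indices $2^l\le k<2^{l+1}$, $k\le m$. For $l\ge1$, the $2^{l-1}$ eigenvalues of $X/\kappa$ with indices in $(2^{l-1},2^l]$ are at least $\gamma_l$. Consequently

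$$\sum_{l'\le l}2^{l'}\gamma_{l'}\le2s_{2^l}(X)/\kappa\le2S_{2^l}. \tag{4.2}$$

Let $j(l)$ be the largest $j$ with $r_j\le2^l$, and let $j(l)=0$ if there is none. Then $S_{2^l}<16b_{j(l)}$, and $U_{j(l)}$ has at most $\max\{2^l,3\}$ rows. Put

$$n_l=8\cdot2^l,\qquad \beta_l^2=\frac{\rho^2n_l\gamma_l}{256\,b_{j(l)}} .$$

By (4.2), $\sum_{l:\,j(l)=j}\beta_l^2\le\rho^2$ for every $j$.

*The random contraction.* Let $\Theta_l$ be the upper left corner of a Haar-distributed orthogonal matrix of order $n_l$, with as many rows as $V_l$ and as many columns as $U_{j(l)}$ has rows. Let $\chi_j$ have density $g(t)=2\sin^2(\pi t)$ on $[0,1]$. Take all these variables independent, and define

$$\Delta=\sum_l\beta_l\,e^{-\chi_{j(l)}}\,V_l^T\Theta_lU_{j(l)}. \tag{4.3}$$

Since $\|\Theta_l\|\le1$, we have $\|\Delta z\|^2\le\rho^2\sum_j\|U_jz\|^2\le\rho^2\|z\|^2$ for every $z$. Thus $\|\Delta\|\le\rho$ for every outcome. The random factors $e^{-\chi_j}$ serve to hide the norms $\|U_jz\|$ from the filter.

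### 4.2. Small Values of the Signal.

Define $\zeta_i=\min_j\|U_jz_i\|^2/b_j$, using the groups at time $i$.

**LEMMA 2.** *For every deterministic sequence with $\|\Delta_i\|\le\rho$, every $i$ and every $t>0$,*

$$\mathbb P(\zeta_i\le t)\le C_1t^{p/2}.$$

*Proof:* Write $z_i=(Z_i+D_i)w$. By (2.2),

$$D_i=\sum_kB_{i,k}\Delta_{i-k}(Z_{i-k}+D_{i-k}).$$

For each $r$, the quantity $|D|_r=s_r(DD^T)^{1/2}$ is a norm. It is the maximum of $\|PD\|_F$ over orthogonal projections $P$ of rank at most $r$, and it satisfies $|BD|_r\le\|B\|\,|D|_r$.

Let $\theta=\max_{i,r}|D_i|_r/s_r(\Sigma_i)^{1/2}$. Then $\theta\le\rho\mu(1+\theta)$. Since $\rho\mu\le1/(5\sqrt\kappa)$, we obtain $\theta\le1/(4\sqrt\kappa)$. Therefore

$$|D_i|_r\le\tfrac14\sqrt{S_r},\qquad\text{and in particular}\qquad\|D_i\|\le\tfrac14 .$$

The smallest singular value of $U_0(Z_i+D_i)$ is thus at least $3/4$. The $p$-dimensional Gaussian vector $U_0z_i$ has a density bounded by a universal constant, so $\mathbb P(\|U_0z_i\|^2\le pt)\le C_2t^{p/2}$.

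For $j\ge1$, the matrix $A_j=U_j(Z_i+D_i)$ satisfies $\|A_j\|\le5/4$. By (4.1),

$$\|A_j\|_F\ge\sqrt{7b_j/8}-\tfrac14\sqrt{b_j+1}\ge\tfrac12\sqrt{b_j}.$$

The eigenvalues $\lambda_k$ of $A_jA_j^T$ therefore lie in $[0,2]$ and sum to at least $b_j/4$. For $s>0$, concavity gives $\log(1+2s\lambda_k)\ge(\lambda_k/2)\log(1+4s)$. Hence

$$\mathbb E\,e^{-s\|U_jz_i\|^2}=\prod_k(1+2s\lambda_k)^{-1/2}\le(1+4s)^{-b_j/16}.$$

Markov's inequality with $s=1/(16t)$ yields

$$\mathbb P(\|U_jz_i\|^2\le tb_j)\le(4et)^{b_j/16}.$$

Since $b_j/16\ge jp$, these bounds sum to at most $2(4et)^p$ when $t\le1/(8e)$. For larger $t$, the lemma holds by the choice of $C_1$. ∎

The same bound holds for the random sequence (4.3), by conditioning on $\Delta$. For $0<a\le1$, it follows that

$$\mathbb E\min\{1,a/\zeta_i\}=\int_0^1\mathbb P(\zeta_i<a/t)\,dt\le C_3\,\varphi_p(a), \tag{4.4}$$

where

$$\varphi_1(a)=\sqrt a,\qquad\varphi_2(a)=a\log(e/a),\qquad\varphi_3(a)=a .$$

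Each $\varphi_p$ is increasing and concave on $[0,1]$.

### 4.3. Shifting the Noise.

For two densities, write $h(f,f')=1-\int\sqrt{ff'}=\frac12\int(\sqrt f-\sqrt{f'})^2$. This quantity is at most $1$ and is subadditive over independent components. If $\sqrt f$ has a square-integrable weak gradient, then

$$h\big(f,f(\cdot+c)\big)\le\tfrac12\int(c^T\nabla\sqrt f)^2. \tag{4.5}$$

For the density $g$, the right-hand side is $\pi^2c^2/2$.

Next let $\eta_l$ consist of the first $k$ coordinates of a uniform unit vector in $\mathbb R^{n_l}$, where $k\le2^l$ is the number of rows of $V_l$. Its density $f$ is proportional to $(1-\|\eta\|^2)_+^{\nu}$, with $\nu=(n_l-k-2)/2>2$. The variable $\|\eta_l\|^2$ has the Beta$(k/2,\nu+1)$ distribution, so the Fisher information per coordinate is

$$\frac{4\nu^2}{k}\,\mathbb E\frac{\|\eta_l\|^2}{(1-\|\eta_l\|^2)^2}=\frac{\nu(n_l-2)}{\nu-1}\le2n_l .$$

By rotational symmetry, (4.5) becomes

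$$h\big(f,f(\cdot+c)\big)\le n_l\|c\|^2/4. \tag{4.6}$$

We also need a standard type of estimate from the theory of Hellinger processes [15]. We include its proof.

**LEMMA 3.** *Let $P=\prod_kf_k$ and $P'=\prod_kf_k'$ be joint densities, written as finite products of successive conditional densities. Let $h_k=h(f_k,f'_k)$, which is a function of the preceding variables. If $\sum_k\mathbb E_Ph_k\le1/40$, then $\int\min\{P,P'\}\ge e^{-2}/2$.*

*Proof:* Put $\xi_k=\sqrt{f_k'/f_k}-1$. Under $P$, the conditional mean of $\xi_k$ is $-h_k$, and its conditional second moment is at most $2h_k$. In particular, the variables $\xi_k+h_k$ are martingale differences. By the inequalities of Markov and Chebyshev, the events

$$\sum\xi_k^2>\tfrac14,\qquad\Big|\sum(\xi_k+h_k)\Big|>\tfrac12,\qquad\sum h_k>\tfrac14$$

have probabilities at most $8/40$, $8/40$ and $4/40$. Outside these events, every $|\xi_k|\le1/2$, so $\sum\log(1+\xi_k)\ge\sum(\xi_k-\xi_k^2)\ge-1$. Thus $P'/P\ge e^{-2}$ with probability at least $1/2$. ∎

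Introduce the auxiliary variables $a_{i,j}=\log\|U_jz_i\|-\chi_{i,j}$, and consider

$$\omega=(w,a_0,d_0,a_1,d_1,\dots,a_{N-1},d_{N-1}).$$

We regard $d_i$ as an element of the span of the rows of the matrices $V_l$ at time $i$. This fixed subspace contains the range of $X_i$. By (4.3) and the invariance of Haar measure, $\omega$ has a density $P$ with the following successive factors.

1. The vector $w$ is standard Gaussian.
2. The variables preceding $a_i$ determine $z_i$ through (2.2). Given them, the $a_{i,j}$ are independent, with densities $g(\log\|U_jz_i\|-a_{i,j})$. On the null set where $U_jz_i=0$, use any fixed density.
3. Given $a_i$ as well, the vectors $V_ld_i$ are independent and distributed as $\beta_le^{a_{i,j(l)}}\eta_l$.

**LEMMA 4.** *There is a universal $c_0\in(0,1)$ with the following property. Put*

$$\varepsilon^2=\frac{c_0}{\tau\kappa(1+\kappa\mu^2)\psi_p(N)} .$$

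*Let $\bar\omega$ be a deterministic vector with zero $a$-components and with*

$$\bar w=\varepsilon t_*,\qquad\bar d_i=\varepsilon(\tau X_i)^{1/2}t_i,\qquad\|t_*\|^2+\sum_i\|t_i\|^2\le1 .$$

*Then $\int\min\{P(\omega),P(\omega+\bar\omega)\}\,d\omega\ge e^{-2}/2$.*

*Proof:* We apply Lemma 3 to $P'(\omega)=P(\omega+\bar\omega)$. The Gaussian factor contributes $h\le\varepsilon^2/8$. The shift changes $z_i$ by the deterministic vector

$$\bar z_i=Z_i\bar w+\sum_kB_{i,k}\bar d_{i-k}.$$

Consider the factor for $a_{i,j}$. If $\|U_j\bar z_i\|\le\|U_jz_i\|/2$, its location moves by at most $2\|U_j\bar z_i\|/\|U_jz_i\|$, and we use (4.5). Otherwise we use $h\le1$. In both cases $h\le20\|U_j\bar z_i\|^2/\|U_jz_i\|^2$. Since $b_j\ge1$, the factor for $a_i$ contributes

$$h\le\min\{1,\ 20\|\bar z_i\|^2/\zeta_i\}.$$

For the factor for $d_i$, note that $e^{2a_{i,j}}\ge e^{-2}b_j\zeta_i$. By (4.6),

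$$h\le\sum_l\frac{n_l\|V_l\bar d_i\|^2}{4\beta_l^2e^{2a_{i,j(l)}}}
\le\frac{64e^2}{\rho^2\zeta_i}\sum_l\frac{\|V_l\bar d_i\|^2}{\gamma_l}
\le\frac{64e^2\kappa\tau\varepsilon^2\|t_i\|^2}{\rho^2\zeta_i}.$$

The last step uses $V_lX_iV_l^T\le\kappa\gamma_lI$. Both factors at time $i$ therefore have $h\le\min\{1,\alpha_i/\zeta_i\}$, where

$$\alpha_i=20\|\bar z_i\|^2+64e^2\rho^{-2}\kappa\tau\varepsilon^2\|t_i\|^2$$

is deterministic.

It remains to sum the $\alpha_i$. Condition (2.3) at $\Delta=0$ gives

$$\sum_i\|Z_i\bar w\|^2/\|\Sigma_i\|\le\tau\|\bar w\|^2 .$$

The definition of $\mu_k$ with $r=1$, together with $\|X_i\|\le\|\Sigma_i\|$, gives

$$\|B_{i,k}\bar d_{i-k}\|/\|\Sigma_i\|^{1/2}\le\mu_k\varepsilon\sqrt\tau\,\|t_{i-k}\| .$$

By Young's convolution inequality and $\|\Sigma_i\|\le\kappa$, we obtain $\sum_i\|\bar z_i\|^2\le\kappa\tau(1+\mu^2)\varepsilon^2$. Since $\rho^{-2}\le2+50\kappa\mu^2$, it follows that

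$$\sum_i\alpha_i\le C_4\tau\kappa(1+\kappa\mu^2)\varepsilon^2=\frac{c_1}{\psi_p(N)},\qquad c_1\triangleq C_4c_0 .$$

Take $c_1\le1$. By (4.4) and concavity, the sum in Lemma 3 is at most

$$\frac{c_0}8+2C_3N\varphi_p\!\left(\frac{c_1}{N\psi_p(N)}\right).$$

For $p=1,2,3$, the quantity $N\varphi_p(c_1/(N\psi_p(N)))$ is at most $\sqrt{c_1}$, $c_1(2+\log(1/c_1))$ and $c_1$, respectively. A sufficiently small universal $c_0$ makes the sum at most $1/40$. ∎

### 4.4. Completion of the Proof.

We finish with Le Cam's two-point argument [16], applied to one coordinate at a time.

Fix a time $i$ and a coordinate of $L_ix_i$. This coordinate is a linear function $\ell(w,d)$, and the data $y^i=(y_0,\dots,y_i)$ are also linear in $(w,d)$. In the surrogate model, write $w=t_*$ and $d_k=(\tau X_k)^{1/2}t_k$, with $t$ standard Gaussian.

Let $v$ be the least mean-square error for this coordinate in the surrogate model. It is the squared norm of the projection of $\ell$, viewed as a function of $t$, onto the null space of the map $t\mapsto y^i$. Hence there is a vector $t$ of norm at most one for which $y^i=0$ and $\ell=\sqrt v$. Let $\bar\omega$ be the corresponding shift in Lemma 4.

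Now take any filter, and let $\epsilon(\omega)$ be its error in this coordinate. The shift leaves $y^i$ unchanged, so $\epsilon(\omega+\bar\omega)=\epsilon(\omega)+\varepsilon\sqrt v$. Therefore

$$\begin{aligned}
2\,\mathbb E_P\,\epsilon^2&=\int\epsilon(\omega)^2P(\omega)\,d\omega+\int\big(\epsilon(\omega)+\varepsilon\sqrt v\big)^2P(\omega+\bar\omega)\,d\omega\\
&\ge\frac{\varepsilon^2v}2\int\min\{P(\omega),P(\omega+\bar\omega)\}\,d\omega\ \ge\ \frac{\varepsilon^2v}{4e^2}.
\end{aligned}$$

The law $P$ does not depend on the time or the coordinate that was chosen, and the numbers $v$ sum to $\Phi(X)$. The worst-case error is at least the average error over (4.3). Thus

$$\mathcal E_{\rm all}\ge\frac{\varepsilon^2}{8e^2}\,\Phi(X).$$

Maximizing over $X$ proves Theorem 2.2, with $C=16e^2/c_0$. ∎

## 5. THE LIMITS OF LINEAR FILTERS.

We now prove Theorem 2.3. In each example, a constant unknown $\theta$ is part of the state and is to be estimated at time $N$ only. The other observed quantities are stored in further state coordinates and read at the next step. The signal $z$ does not depend on $d$, so $\mu=0$.

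### 5.1. Ranks One and Two.

Let $\theta$ be a standard Gaussian scalar, and let $z_i=u_i$ be standard Gaussian in $\mathbb R^p$. Let $\Delta_i$ be a row vector, and observe

$$y_{i+1}=(\theta+\Delta_iu_i,\ u_i).$$

Suppose that the $\Delta_i$ are drawn independently and uniformly from the unit sphere. The variables $\Delta_iu_i$ then have unit variance and are uncorrelated with each other, with $\theta$ and with $u$. Hence $\mathcal E_{\rm lin}\ge1/(N+1)$.

Consider instead the average of the observations $\theta+\Delta_iu_i$ with weights proportional to $\|u_i\|^{-2}$. For fixed $\Delta$, the cross terms in its mean-square error vanish by the symmetry $u_i\mapsto-u_i$. It follows that

$$\mathcal E_{\rm all}\le\mathbb E\Big(\sum_i\|u_i\|^{-2}\Big)^{-1}=\int_0^\infty\Lambda(s)^N\,ds,\qquad\Lambda(s)=\mathbb E\,e^{-s/\|u_0\|^2}.$$

For $p=1$, we have $\Lambda(s)=e^{-\sqrt{2s}}$, and the integral equals $N^{-2}$.

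For $p=2$, we have $\mathbb P(\|u_0\|^2<t)\ge t/4$ for $t\le1$. Thus, for $s<1$,

$$1-\Lambda(s)\ge\tfrac12\,\mathbb E\min\{1,s/\|u_0\|^2\}\ge\tfrac s8\log\tfrac1s .$$

For $N\ge2$, the integral over $s\le N^{-1/2}$ is at most $16/(N\log N)$. Since $\Lambda$ is decreasing and $\int\Lambda=2$, the remaining integral is at most $2\Lambda(N^{-1/2})^{N-1}=O(1/(N\log N))$. The case $N=1$ is trivial, so (a) follows.

### 5.2. Long Correlation Times.

Let $n\ge4$ be a power of two, and let $N=n^2$. Identify the time instants with pairs $(a,b)$ of elements of the field $\mathbb F_n$. For $c\in\mathbb F_n$, put

$$e_c(a,b)=(-1)^{\operatorname{Tr}(ac+bc^3)} .$$

These functions are orthonormal under time averaging. So are the products $e_ce_{c'}$ over unordered pairs $c\ne c'$, because $(c+c',\,c^3+c'^3)$ determines $\{c,c'\}$. This is the familiar property of double-error-correcting BCH codes.

Let $\theta_c$ and $g_c$ be independent Gaussian vectors in $\mathbb R^3$, with covariances $I/n$ and $I$, all included in the initial state. Let $\Delta_i$ be $3\times3$, and let

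$$z_i=n^{-1/2}\sum_ce_c(i)g_c .$$

The filter observes all the $g_c$ and, for each $i$, the vector $\sum_ce_c(i)\theta_c+\Delta_iz_i$. Here $\Sigma_i=I_3$ and $\operatorname{Cov}(z)\le(N/n)I$, so $\tau=n$ satisfies (2.3).

Suppose that $\Delta_i=\pm I$, with one random sign for all $i$. The data are then linear in the $g_c$ and in the vectors $\theta_c\pm g_c/\sqrt n$. The added terms are uncorrelated with $\theta$ and $g$. Each of the $3n$ coordinates of $\theta$ therefore has linear error at least $1/(2n)$, and $\mathcal E_{\rm lin}\ge3/2$.

For a nonlinear filter, average the observations against $e_c$. This gives

$$o_c=\theta_c+n^{-1/2}\sum_{c'}D_{cc'}g_{c'},\qquad D_{cc'}=\frac1N\sum_ie_c(i)e_{c'}(i)\Delta_i .$$

All the $D_{cc}$ equal one matrix $D$, and Bessel's inequality gives $\sum_{c\ne c'}\|D_{cc'}\|_F^2\le6$. Arranging the vectors as columns of $3\times n$ matrices, we have

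$$O=\Theta+n^{-1/2}D\,\mathcal G+\Xi,\qquad\mathbb E\|\Xi\|_F^2\le6/n .$$

Let $\mathcal P$ be the orthogonal projection onto the row space of $\mathcal G$. The estimate $O(I-\mathcal P)$ has error $\Theta\mathcal P-\Xi(I-\mathcal P)$. Since $\Theta$ is independent of $\mathcal G$ and $\Xi$, its mean-square error is at most $9/n+6/n$. Hence $\mathcal E_{\rm all}\le15/n$, which proves (b).

### 5.3. Scalar Weights.

In the setting of Sec. 3.1, let $x=(\theta_0,\theta,z)\in\mathbb R\times\mathbb R^n\times\mathbb R^3$, with covariance $\operatorname{diag}(1,\,n^{-1/2}I,\,I)$. Write $\Delta z=(d',d'')\in\mathbb R\times\mathbb R^n$, and observe

$$b=(\theta_0+n^{1/4}d',\ \theta+d'')+v,\qquad R=I/n .$$

The target is $(\theta_0,\theta)$. Estimating $\theta_0$ by zero and $\theta$ by its own measurement gives $\mathcal E_{\rm all}\le1+3+1=5$.

The filter designed with $X_0=\lambda I$ applies the gains

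$$k'=\frac1{1+\lambda\sqrt n+1/n},\qquad k''=\frac1{1+\lambda\sqrt n+1/\sqrt n}$$

to the two parts of $b$. If $\lambda\sqrt n\le1$, then $k'\ge1/3$. A contraction that makes $d'$ equal to a coordinate of $z$ then causes an error of at least $\sqrt n/9$. If $\lambda\sqrt n>1$, then $k''\le1/2$, and the error in $\theta$ is at least $(1-k'')^2\sqrt n\ge\sqrt n/4$. This proves (c). ∎

The min-max least-squares estimate of [1] is the case $\lambda=0$ of this example. Indeed, setting the estimate of $z$ to zero lowers the regularization term and removes the effect of $\Delta$ from the residual, which leaves the nominal problem.

## 6. CONCLUDING REMARKS.

Theorems 2.1 and 2.2 show that, up to the factor in (2.7), norm-bounded time-varying uncertainty is as harmful to estimation as the worst white noise majorized by the signal that drives it. When that signal has rank at least three and $\tau$, $\kappa$ and $\mu$ are bounded, a Kalman filter with the weights (2.5) is within a constant factor of every nonlinear or adaptive filter, over any horizon. Theorem 2.3 shows that nonlinear filters can gain an unbounded factor when the rank is smaller or the correlation time is long.

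The constant $C$ produced by the proof is large, and we do not claim that the dependence on $\kappa$ and $\mu$ is sharp. The upper bound uses the assumption that $\Delta$ does not depend on the noise. The construction of nearly minimax nonlinear filters for general models of rank one or two remains open.
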